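# Lower bounds for the stable evaluation of exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Fourier-Laplace transforms evaluate a sum of $N$ powers with exponents in $[1,R]$ at $N$ nodes in the unit disk with roughly $N+R$ operations. We prove that the dependence on $R$ is unavoidable for linear algorithms which, like the FFT, amplify relative rounding errors only by a polylogarithmic factor. For $R\ge N$ and fixed accuracy, the optimal worst case cost of such algorithms is $\min\{R,N^2\}$ up to logarithmic factors. The lower bound allows arbitrary depth, coefficients, and cancellation, and it deteriorates at most with the fourth power of the amplification. We also give explicit sums which can be evaluated to fixed accuracy in $\mathcal O(N\log N)$ operations but need almost $N^{3/2}$ operations if the amplification is polylogarithmic.

**Key words.** exponential sums, nonequispaced fast Fourier transform, numerical stability, linear circuits, lower bounds

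**AMS subject classifications.** 65T50, 65G50, 65Y20, 68Q17

## 1. Introduction

Many fast algorithms for exponential sums descend from the fast Fourier transform (FFT) [6]. Gridding methods [7, 8] admit nonequispaced nodes and frequencies, and butterfly schemes [13, 24] treat bivariate sums whose nodes and frequencies lie on smooth curves. Kunis and Melzer [14] couple such transforms with a discrete Laplace transform and evaluate
$$
f(z)=\sum_{k=1}^N \hat f_k z^{\xi_k}\tag{1.1}
$$
at $N$ nodes in the unit disk, with error $\varepsilon\|\hat{\mathbf f}\|_1$, in $\mathcal O(N\log\frac1\varepsilon\log^2\frac N\varepsilon)$ operations. They assume $\xi_k\in[1,N]$. If the exponents range over $[1,R]$ with $R\ge N$, the cost of these methods grows like $R$ however few terms there are. At $R=N^2$, nothing is gained over direct summation.

Known lower bounds do not explain this. Those for bounded coefficients [5, 17] and for well conditioned Fourier algorithms [1, 2] are of order $N\log N$ at most. Polynomially larger bounds are known for monotone linear circuits [12, 18], but they do not apply to oscillatory matrices. Closest in spirit is Miller's theorem [16] that componentwise stable matrix multiplication needs cubically many multiplications. To our knowledge, no bound of order $N^{1+c}$, $c>0$, was known for approximating (1.1) with polynomially bounded exponents in any model that contains the FFT and its nonequispaced variants.

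We consider linear algorithms with $S$ operations and denote by $\kappa$ their worst case amplification of relative rounding errors, measured in the norm of [14]. Direct summation has $\kappa\le1$ and the FFT of length $R$ has $\kappa=\log_2R$. We first relate $S$ and $\kappa$ to the norms of small submatrices. Our main result is that for every $R\ge N$ there are nodes and exponents for which accuracy $\varepsilon=\frac12$ already requires
$$
S\ge c\,\min\left\{\frac{R}{\kappa^2\log^2N},\ \frac{N^2}{\kappa^4\log^6N}\right\}.\tag{1.2}
$$
For polylogarithmic $\kappa$, this is attained up to logarithmic factors by a variant of the algorithm in [14] or by direct summation. In this class of algorithms, the range of exponents in [14] can therefore grow only by logarithmic factors if the cost is to stay nearly linear. A bivariate version shows that the sparse Fourier transform cannot be extended from curves to arbitrary point sets within the same class. Lastly, we construct sums for which a nearly linear algorithm exists, but none with small $\kappa$.

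The restriction on $\kappa$ is essential to our method. In particular, (1.2) is not superlinear once $\kappa\ge N^{1/4}$.

## 2. Preliminaries

As in [14], nodes are written as $z_j=\mathrm e^{-y_j}\mathrm e^{2\pi\mathrm i x_j}$ with $y_j\ge0$ and $x_j\in[0,1)$. The evaluation of (1.1) is then the multiplication with
$$
\mathbf C:=\left(\mathrm e^{-y_j\xi_k}\mathrm e^{2\pi\mathrm i x_j\xi_k}\right)_{j,k=1,\dots,N},
$$
and errors are measured in the norm $\|\mathbf M\|_{1\to\infty}=\max_{j,k}|M_{jk}|$. The letter $c$ denotes positive absolute constants and $\log$ is the natural logarithm.

**Definition 2.1.** A *linear algorithm* is a finite directed acyclic graph with edge weights $w_e\in\mathbb C$, in which $N$ sources are marked as inputs and $N$ further vertices, all sinks, as outputs. Input $k$ holds $\hat f_k$. Every other vertex $h$ holds the sum, over its incoming edges $e=(g,h)$, of $w_e$ times the value of $g$. The *size* $S$ is the number of edges. If the outputs hold $\tilde{\mathbf A}\hat{\mathbf f}$, the algorithm has *accuracy* $\varepsilon$ for a matrix $\mathbf A$ if $\|\mathbf A-\tilde{\mathbf A}\|_{1\to\infty}\le\varepsilon$. Its *amplification* is
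$$
\kappa:=\max_{j,k}\sum_e\left|w_e\frac{\partial\tilde A_{jk}}{\partial w_e}\right|.
$$

The graph and the weights may depend on the nodes and exponents in any way, and precomputation is free. Suppose every operand suffers a relative error, so that $w_e$ becomes $w_e(1+\delta_e)$ with $|\delta_e|\le\delta$. This is the form taken by rounding errors in inner products, cf. [10, Sect. 3.1]. The largest possible change of an output for $\|\hat{\mathbf f}\|_1=1$ is then exactly $\kappa\delta+\mathcal O(\delta^2)$.

We call a family of algorithms *stable* if $\kappa\le(\log N)^{\mathcal O(1)}$. This is the standard set by the FFT. It is stricter than the common usage, which tolerates powers of $N$. Since edges of weight one are perturbed as well, the model gives no credit for operations that happen to be exact.

The weight of a path is the product of its edge weights. For a vertex $g$, let $\mathbf v_g(k)$ be the total weight of the paths from input $k$ to $g$, and let $\mathbf u_g(j)$ be the total weight of the paths from $g$ to output $j$. For an edge $e=(g,h)$, set $\mathbf v_e:=w_e\mathbf v_g$ and $\mathbf u_e:=\mathbf u_h$. Then
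$$
\mathbf v_h=\sum_{e=(g,h)}\mathbf v_e\quad(h\text{ not an input}),\qquad
\mathbf u_g=\sum_{e=(g,h)}w_e\mathbf u_h\quad(g\text{ not an output}),\tag{2.1}
$$
and
$$
\kappa=\max_{j,k}\sum_e|\mathbf u_e(j)|\,|\mathbf v_e(k)|
\le\max_{j,k}\sum_{P:\,k\to j}\operatorname{length}(P)\,|\operatorname{weight}(P)|,\tag{2.2}
$$
where $P$ runs over the paths from input $k$ to output $j$. The edges entering output $j$ alone contribute at least $|\tilde A_{jk}|$ to the first sum. Hence $\kappa\ge\frac12$ whenever a matrix with unimodular entries is computed with accuracy $\frac12$.

For upper bounds, we use the Hadamard product identity of [14, Lemma 4.2] in the form
$$
\mathbf A\odot\sum_{i=1}^Q\mathbf a_i\mathbf b_i^\top=\sum_{i=1}^Q(\operatorname{diag}\mathbf a_i)\,\mathbf A\,(\operatorname{diag}\mathbf b_i).\tag{2.3}
$$
It turns an algorithm of size $S$ for $\mathbf A$ into one of size at most $Q(S+2N)$ for the product.

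## 3. A trade-off between size and amplification

For $t,s\in\mathbb N$, we say that a matrix is *$(t,s,\Lambda)$-bounded* if each submatrix with at most $t$ rows and at most $s$ columns has spectral norm at most $\Lambda$. The values of $t$ and $s$ may exceed $N$. The following estimate uses a splitting familiar from compressed sensing [4].

**Lemma 3.1.** *Let $\mathbf A\in\mathbb C^{N\times N}$ be $(t,s,\Lambda)$-bounded and $\mathbf u,\mathbf v\in\mathbb C^N$, then*
$$
|\mathbf u^\top\bar{\mathbf A}\mathbf v|\le\Lambda\left(\|\mathbf u\|_2+\frac{\|\mathbf u\|_1}{\sqrt t}\right)\left(\|\mathbf v\|_2+\frac{\|\mathbf v\|_1}{\sqrt s}\right).
$$

*Proof.* Sort the entries of $\mathbf v$ by decreasing modulus and split them into consecutive blocks $\mathbf v^{(1)},\mathbf v^{(2)},\dots$ of $s$ entries, the last possibly shorter. Each entry of $\mathbf v^{(i+1)}$ has modulus at most $\|\mathbf v^{(i)}\|_1/s$, so that $\|\mathbf v^{(i+1)}\|_2\le\|\mathbf v^{(i)}\|_1/\sqrt s$. This gives $\sum_i\|\mathbf v^{(i)}\|_2\le\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt s$. Split $\mathbf u$ likewise into blocks of $t$ entries and apply the assumption to each pair of blocks. ∎

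Nechiporuk's argument for monotone circuits [12, 18] cuts each path where the number of contributing inputs first becomes large. The absence of large all-one submatrices then limits the number of outputs served by each cut edge. For multilinear formulas with restricted cancellation, discrepancy plays a similar role [21].

In our setting, a linear form may spread out and concentrate again many times, so there is no monotone quantity along a path. We use a signed flow instead, whose conservation accounts for crossings of the cut in both directions. A pairing of forward and backward coefficients also occurs in Ailon's entropy potential [1, 2].

**Theorem 3.2.** *Let $\mathbf A\in\mathbb C^{N\times N}$ have unimodular entries and be $(t,s,\Lambda)$-bounded. Then every linear algorithm with accuracy $\frac12$ for $\mathbf A$ fulfills*
$$
\Lambda\kappa\left(\frac1{\sqrt{st}}+\frac{\sqrt S}{N}\right)\ge\frac1{16}.
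$$
*In particular, $\sqrt{st}\ge32\Lambda\kappa$ implies $S\ge N^2/(32\Lambda\kappa)^2$.*

*Proof.* Label each vertex $g$ by
$$
a(g):=\begin{cases}1&\text{if }\|\mathbf v_g\|_1>\sqrt s\,\|\mathbf v_g\|_2,\\0&\text{otherwise,}\end{cases}
\qquad
b(g):=\begin{cases}1&\text{if }\|\mathbf u_g\|_1\le\sqrt t\,\|\mathbf u_g\|_2,\\0&\text{otherwise.}\end{cases}
$$
At an input, $\mathbf v_g$ is a coordinate vector and $a(g)=0$. At an output, $\mathbf u_g$ is a coordinate vector and $b(g)=1$. Set
$$
\mu(\mathbf u,\mathbf v):=4\Lambda\left(\frac{\|\mathbf u\|_1\|\mathbf v\|_1}{\sqrt{st}}+\|\mathbf u\|_2\|\mathbf v\|_2\right),
$$
which is a seminorm in $\mathbf v$ for fixed $\mathbf u$. Any two vertices $g,h$, equal or not, satisfy
$$
|b(h)-a(g)|\,|\mathbf u_h^\top\bar{\mathbf A}\mathbf v_g|\le\mu(\mathbf u_h,\mathbf v_g).\tag{3.1}
$$
Indeed, the left side vanishes if $a(g)=b(h)$. If $a(g)=1$ and $b(h)=0$, the second summand dominates in both brackets of Lemma 3.1. If $a(g)=0$ and $b(h)=1$, the first summand dominates in both.

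Define the flow through edges and vertices by $F_e:=\mathbf u_e^\top\bar{\mathbf A}\mathbf v_e$ and $F_g:=\mathbf u_g^\top\bar{\mathbf A}\mathbf v_g$. By (2.1), $F_g$ is the sum of $F_e$ over the incoming edges unless $g$ is an input. It is also the sum over the outgoing edges unless $g$ is an output. Calling a vertex inner if it is neither, we obtain
$$
\sum_{e=(g,h)}\bigl(b(h)-a(g)\bigr)F_e=\sum_{h\text{ output}}F_h+\sum_{h\text{ inner}}\bigl(b(h)-a(h)\bigr)F_h.\tag{3.2}
$$

The sum over the outputs equals $\sum_{j,k}\bar A_{jk}\tilde A_{jk}$, whose real part is at least $N^2/2$. By (3.1), the term of an edge $e$ has modulus at most $\mu(\mathbf u_e,\mathbf v_e)$. By (3.1) and (2.1), the term of an inner vertex $h$ has modulus at most
$$
\mu(\mathbf u_h,\mathbf v_h)\le\sum_{e=(g,h)}\mu(\mathbf u_e,\mathbf v_e).
$$
Thus (3.2) implies
$$
\frac{N^2}2\le2\sum_e\mu(\mathbf u_e,\mathbf v_e)=\frac{8\Lambda}{\sqrt{st}}\sum_e\|\mathbf u_e\|_1\|\mathbf v_e\|_1+8\Lambda\sum_e\|\mathbf u_e\|_2\|\mathbf v_e\|_2.\tag{3.3}
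$$
From (2.2), we have
$$
\sum_e\|\mathbf u_e\|_1\|\mathbf v_e\|_1\le N^2\kappa,\qquad
\sum_e\|\mathbf u_e\|_2^2\|\mathbf v_e\|_2^2=\sum_{j,k}\sum_e|\mathbf u_e(j)\mathbf v_e(k)|^2\le N^2\kappa^2.
$$
By the Cauchy-Schwarz inequality, the last sum in (3.3) is at most $\sqrt S\,N\kappa$, and the assertion follows. ∎

## 4. Evaluation of polynomials in the unit disk

A unimodular $N\times N$ matrix has norm at least $\sqrt N$, and Theorem 3.2 with this value of $\Lambda$ gives nothing superlinear. Estimates for the norm of a whole random Fourier submatrix, as in [23], are therefore not enough. We need a much smaller bound that holds for all of its small submatrices at once.

Let $n\ge2$, $d\ge1$, $G:=\mathbb Z_n^d$, $R:=n^d$, $L:=\log(4R)$, and $1\le N\le R$. For $\mathbf v\in\mathbb C^G$ and $X\subset G$, set
$$
\chi(x,\xi):=\mathrm e^{2\pi\mathrm i\,x\cdot\xi/n},\qquad
\mathcal F\mathbf v(x):=\sum_{\xi\in G}\mathbf v(\xi)\chi(x,\xi),\qquad
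\mathbf A_X:=\bigl(\chi(x,\xi)\bigr)_{x,\xi\in X}.
$$
The next lemma says that a random set meets no level set of a Fourier transform much more often than expected. Its proof uses Maurey's empirical method, as do the proofs of the restricted isometry property in [9, 22].

**Lemma 4.1.** *Let $X$ be a uniformly random $N$-element subset of $G$. With probability at least $1-1/R$, all $\mathbf v\in\mathbb C^G$ and $\lambda>0$ fulfill*
$$
\#\{x\in X:|\mathcal F\mathbf v(x)|>\lambda\}\le\frac{2N}R\,\#\{x\in G:|\mathcal F\mathbf v(x)|>\tfrac\lambda2\}+\frac{400L^2\|\mathbf v\|_1^2}{\lambda^2}.\tag{4.1}
$$

*Proof.* Call the $4R$ functions $\sqrt2\,\omega\chi(\cdot,\xi)$, $\omega\in\{\pm1,\pm\mathrm i\}$, $\xi\in G$, atoms. Let $\mathcal T_m$ consist of all sets $\{x\in G:|p(x)|>\tau\}$, where $\tau>0$ and $p$ is an average of $m$ atoms. Each $p$ yields at most $R+1$ sets, so $|\mathcal T_m|\le(4R)^{m+1}$.

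A fixed set $J$ lies in $X$ with probability at most $(N/R)^{|J|}$. For fixed $T\subset G$, this gives
$$
\mathbb E\,\mathrm e^{|X\cap T|}=\sum_{J\subset T}(\mathrm e-1)^{|J|}\,\mathbb P(J\subset X)\le\left(1+\frac{(\mathrm e-1)N}R\right)^{|T|}\le\mathrm e^{2N|T|/R}.
$$
By Markov's inequality, the estimate
$$
|X\cap T|\le2N|T|/R+3mL\tag{4.2}
$$
fails with probability at most $(4R)^{-3m}$. Since $\sum_{m\ge1}(4R)^{1-2m}<1/R$, it holds simultaneously for all $m$ and all $T\in\mathcal T_m$ with probability at least $1-1/R$. Fix such a set $X$.

By scaling, let $\|\mathbf v\|_1=1$. We may assume $\lambda<1$, as the left side of (4.1) vanishes otherwise. Since $\|\operatorname{Re}\mathbf v\|_1+\|\operatorname{Im}\mathbf v\|_1\le\sqrt2$ and the atoms come in opposite pairs, $\mathcal F\mathbf v$ is the expectation of a random atom. Let $p$ be the average of $m:=\lfloor129L/\lambda^2\rfloor>128L/\lambda^2$ independent copies.

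Hoeffding's inequality [11] states that the mean of $m$ independent variables in $[-\sqrt2,\sqrt2]$ deviates from its expectation by more than $\tau$ with probability at most $2\mathrm e^{-m\tau^2/4}$. We apply it with $\tau=\lambda/(4\sqrt2)$ to the real and the imaginary part at each $x\in G$. As $4R\,\mathrm e^{-m\lambda^2/128}<1$, some realization satisfies $\|p-\mathcal F\mathbf v\|_\infty\le\lambda/4$. The set $T:=\{|p|>3\lambda/4\}\in\mathcal T_m$ then fulfills
$$
\{|\mathcal F\mathbf v|>\lambda\}\subset T\subset\{|\mathcal F\mathbf v|>\lambda/2\},
$$
and (4.2) implies (4.1). ∎

We apply this lemma twice, first to the frequencies and then to the nodes.

**Lemma 4.2.** *Let $X\subset G$, $|X|=N$, fulfill (4.1) for all $\mathbf v$ and $\lambda$, and let $s\in\mathbb N$. Then $\mathbf A_X$ is $(s,s,\Lambda)$-bounded for every $\Lambda>0$ with*
$$
\Lambda^2\ge128L^2N^2/R+3600L^3s.
$$

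*Proof.* Suppose that numbers $\gamma_1\ge\dots\ge\gamma_N\ge0$ satisfy $\#\{i:\gamma_i>\lambda\}\le W/\lambda^2$ for all $\lambda>\lambda_0\ge0$. Then $\gamma_i^2\le\max\{\lambda_0^2,W/i\}$, and $1+\log N\le L$ gives
$$
\sum_{i\le\min\{s,N\}}\gamma_i^2\le s\lambda_0^2+LW.\tag{4.3}
$$

First, let $\mathbf u\in\mathbb C^G$ be arbitrary. Parseval's identity shows that $|\mathcal F\mathbf u|>\lambda/2$ holds at no more than $4R\|\mathbf u\|_2^2/\lambda^2$ points of $G$. Using (4.1), and (4.3) with $\lambda_0=0$ for all $N$ terms, we get
$$
\sum_{\xi\in X}|\mathcal F\mathbf u(\xi)|^2\le8LN\|\mathbf u\|_2^2+400L^3\|\mathbf u\|_1^2.\tag{4.4}
$$
Estimates of this type are known from [9].

Second, let $\mathbf v$ be supported in $X$ with $\|\mathbf v\|_2=1$, and set $T:=\{x\in G:|\mathcal F\mathbf v(x)|>\lambda\}$. Let $\mathbf u$ equal $\overline{\mathcal F\mathbf v}/|\mathcal F\mathbf v|$ on $T$ and vanish elsewhere. The symmetry of $\chi$, the Cauchy-Schwarz inequality, and (4.4) yield
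$$
\lambda|T|\le\sum_{x\in G}\mathbf u(x)\mathcal F\mathbf v(x)=\sum_{\xi\in X}\mathbf v(\xi)\mathcal F\mathbf u(\xi)\le\left(8LN|T|+400L^3|T|^2\right)^{1/2}.
$$
Consequently,
$$
|T|\le16LN/\lambda^2\qquad\text{if }\lambda^2\ge800L^3.\tag{4.5}
$$

Third, let $\mathbf v$ in addition have at most $s$ nonzero entries, so that $\|\mathbf v\|_1^2\le s$. Inserting (4.5) at the level $\lambda/2$ into (4.1) gives
$$
\#\{x\in X:|\mathcal F\mathbf v(x)|>\lambda\}\le\frac{128LN^2/R+400L^2s}{\lambda^2}\qquad\text{if }\lambda^2\ge3200L^3.
$$
By (4.3), the sum of $|\mathcal F\mathbf v(x)|^2$ over any set of at most $s$ points of $X$ is bounded by $3200L^3s+128L^2N^2/R+400L^3s$. ∎

**Theorem 4.3.** *Let $X$ be a uniformly random $N$-element subset of $G$. With probability at least $1-1/R$, every linear algorithm with accuracy $\frac12$ for $\mathbf A_X$ fulfills*
$$
S\ge\min\left\{\frac{R}{2^{18}\kappa^2L^2},\ \frac{N^2}{2^{48}\kappa^4L^6}\right\}.
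$$

*Proof.* Let $X$ satisfy the conclusion of Lemma 4.1, an event that does not depend on the algorithm. Set
$$
\Lambda:=\max\{16LN/\sqrt R,\ 2^{19}\kappa L^3\},\qquad s:=\lceil32\Lambda\kappa\rceil.
$$
Since $\kappa\ge\frac12$, we have $s\le64\Lambda\kappa$. It follows that
$$
128L^2N^2/R\le\Lambda^2/2,\qquad 3600L^3s\le230400\,\kappa L^3\Lambda\le\Lambda^2/2.
$$
By Lemma 4.2, the matrix $\mathbf A_X$ is $(s,s,\Lambda)$-bounded. Theorem 3.2 gives $S\ge N^2/(32\Lambda\kappa)^2$, which is the assertion. ∎

This determines the cost of the problem in [14, Theorem 4.3] for stable algorithms and every larger range of exponents.

**Theorem 4.4.** *Let $R\ge N\ge2$ be integers and $\varepsilon\in(0,\frac12]$.*

(i) *There are $N$ nodes on the unit circle and $N$ distinct integer exponents in $[1,R]$ such that every linear algorithm with accuracy $\varepsilon$ for $\mathbf C$ fulfills*
$$
S\ge c\,\min\left\{\frac{R}{\kappa^2\log^2N},\ \frac{N^2}{\kappa^4\log^6N}\right\}.
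$$

(ii) *For any $N$ nodes in the unit disk and any $N$ real exponents in $[1,R]$, there is a linear algorithm with accuracy $\varepsilon$ for $\mathbf C$ such that*
$$
\kappa=\mathcal O(\log N),\qquad S=\mathcal O\left(\min\left\{R\log^2N\log^3\tfrac1\varepsilon,\ N^2\right\}\right).
$$

*Proof.* For (i), use Theorem 4.3 with $d=1$ and $n=\min\{R,N^2\}$, so that $\log(4n)=\mathcal O(\log N)$. Take the nodes $\mathrm e^{2\pi\mathrm ix/n}$, $x\in X$, and as exponents the representatives of $X$ in $\{1,\dots,n\}$. Then $\mathbf C=\mathbf A_X$. If $n=N^2$, the second term in Theorem 4.3 is the smaller one, so the estimate also holds for $R>N^2$.

For (ii), direct summation has $S=N^2$ and $\kappa\le1$. For $R\le N^2$, the other bound is Lemma A.1. ∎

Thus stable algorithms of size $N(\log N)^{\mathcal O(1)}$ and fixed accuracy exist for all nodes and exponents if and only if $R\le N(\log N)^{\mathcal O(1)}$. For $R=N^{1+\alpha}$, $0<\alpha\le1$, an algorithm of size $N^{1+o(1)}$ for the instances in (i) must have
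$$
\kappa\ge N^{\min\{\alpha/2,\,1/4\}-o(1)}.
$$

Theorem 4.3 also bears on the kernel $\mathrm e^{(\xi+\mathrm i\eta)(x+\mathrm iy)}$ discussed at the end of [14, Sect. 4]. For points on smooth contours, it is proposed there to apply the oscillatory factor $\mathrm e^{\mathrm i(\eta x+\xi y)}$ by a bivariate sparse FFT. At bandwidth $\mathcal O(N)$ per coordinate, this takes nearly linear time [13, 24]. For arbitrary points, this factor on its own is nearly as hard as possible.

**Corollary 4.5.** *For $N\ge2$, there are points $(x_j,y_j)\in[0,1)^2$ and $(\eta_k,\xi_k)\in[0,2\pi N)^2$, $j,k=1,\dots,N$, such that every linear algorithm with accuracy $\frac12$ for $(\mathrm e^{\mathrm i(\eta_kx_j+\xi_ky_j)})_{j,k}$ fulfills $S\ge cN^2/(\kappa^4\log^6N)$.*

*Proof.* Use Theorem 4.3 with $d=2$ and $n=N$. Regard $X$ as a subset of $\{0,\dots,N-1\}^2$ and take the point sets $X/N$ and $2\pi X$. ∎

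## 5. An explicit example

The instances of Section 4 are random, and the results there do not decide whether their cost is due to the requirement of stability. We now give explicit instances for which it is.

Let $m\ge2$, let $N>m$ be prime, and set $B:=32mN$. Denote by $r_i(k)\in\{1,\dots,N\}$ the residue of $k^i$ modulo $N$. For $j,k=1,\dots,N$, define
$$
\xi_k:=\sum_{i=1}^m r_i(k)B^{i-1}\in[1,B^m],\qquad
z_j:=\exp\left(2\pi\mathrm i\sum_{i=1}^m\frac{r_i(j)}{NB^{i-1}}\right).\tag{5.1}
$$
The matrix $\mathbf C=(z_j^{\xi_k})_{j,k}$ will turn out to be close to
$$
\mathbf M:=\left(\mathrm e^{2\pi\mathrm i(jk+j^2k^2+\dots+j^mk^m)/N}\right)_{j,k=1,\dots,N}.
$$
We bound the submatrices of $\mathbf M$ by a moment argument that is standard for character sums and for extractors, see e.g. [20]. It relies on Weil's bound [15, Theorem 5.38]: a polynomial $P$ over $\mathbb Z_N$ with $1\le\deg P<N$ satisfies $|\sum_{j=1}^N\mathrm e^{2\pi\mathrm iP(j)/N}|\le(\deg P-1)\sqrt N$.

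**Lemma 5.1.** *Let $t\in\mathbb N$ and $s:=\lfloor N^{1/(2m)}\rfloor$, then $\mathbf M$ is $(t,s,\Lambda)$-bounded with $\Lambda^2=mt(N/t)^{1/m}$.*

*Proof.* Let $\mathbf v$ have at most $s$ nonzero entries and $\|\mathbf v\|_2=1$. Expanding the power gives
$$
\sum_{j=1}^N|(\mathbf M\mathbf v)_j|^{2m}=\sum_{\mathbf k,\mathbf l\in\mathbb Z_N^m}\ \prod_{\nu=1}^m\mathbf v(k_\nu)\overline{\mathbf v(l_\nu)}\ \sum_{j=1}^N\mathrm e^{2\pi\mathrm iP_{\mathbf k,\mathbf l}(j)/N},
$$
where the polynomial $P_{\mathbf k,\mathbf l}$ has the coefficient $\sum_\nu(k_\nu^i-l_\nu^i)$ at $j^i$, $i=1,\dots,m$, and no constant term.

If all these coefficients vanish modulo $N$, Newton's identities and $N>m$ show that $\mathbf l$ is a permutation of $\mathbf k$. Such terms contribute at most $m!\,N$ in total. By Weil's bound, the others contribute at most
$$
(m-1)\sqrt N\,\|\mathbf v\|_1^{2m}\le(m-1)\sqrt N\,s^m\le(m-1)N.
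$$
The whole sum is thus at most $m^mN$. By Hölder's inequality, the sum of $|(\mathbf M\mathbf v)_j|^2$ over at most $t$ indices is at most $t^{1-1/m}\,mN^{1/m}$. ∎

**Theorem 5.2.** *Let $m\ge2$, let $N>m$ be prime, $\varepsilon\in(0,\frac14]$, and let the nodes and exponents be given by (5.1).*

(i) *There is a linear algorithm with accuracy $\varepsilon$ for $\mathbf C$ of size $\mathcal O(N\log N\log^{m-1}\frac1\varepsilon)$, where the constant depends only on $m$.*

(ii) *Every linear algorithm with accuracy $\varepsilon$ for $\mathbf C$ fulfills*
$$
S\ge\frac{N^{3/2-1/(2m)}}{2\,(2^{11}m\kappa^2)^m}.
$$

*Proof.* The phase of $z_j^{\xi_k}$ is $2\pi\sum_{i,i'}r_i(k)r_{i'}(j)B^{i-i'}/N$. The summands with $i>i'$ are integers because $N$ divides $B$, and those with $i=i'$ produce $M_{jk}$. Hence
$$
C_{jk}=M_{jk}\,\mathrm e^{2\pi\mathrm i\theta_{jk}},\qquad
\theta_{jk}:=\sum_{i=1}^{m-1}r_i(k)\sum_{i'=i+1}^m\frac{r_{i'}(j)}{NB^{i'-i}},\qquad
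0\le\theta_{jk}\le\frac{(m-1)N}{B-1}\le\frac1{32}.\tag{5.2}
$$

For (i), note that $M_{jk}$ depends only on $jk$ modulo $N$. Following Rader [19], we order the nonzero residues by powers of a primitive root. Apart from one row and one column of ones, the multiplication with $\mathbf M$ becomes a cyclic convolution of length $N-1$. FFTs therefore apply $\mathbf M$ exactly with size $\mathcal O(N\log N)$.

The first $q:=\lceil\log_2\frac1\varepsilon\rceil$ terms of the exponential series approximate $\mathrm e^{2\pi\mathrm i\theta_{jk}}$ with error at most $2^{-q}\le\varepsilon$. They form a polynomial of degree less than $q$ in $r_1(k),\dots,r_{m-1}(k)$ with coefficients depending on $j$, and thus a matrix of rank at most $q^{m-1}$. Now (2.3) proves (i).

For (ii), (5.2) gives $\|\mathbf C-\mathbf M\|_{1\to\infty}\le2\pi/32<\frac14$, so the algorithm has accuracy $\frac12$ for $\mathbf M$. Apply Lemma 5.1 with
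$$
t:=\left\lceil(2^{11}m\kappa^2)^m\sqrt N\right\rceil\le2\,(2^{11}m\kappa^2)^m\sqrt N.
$$
This choice ensures
$$
(32\Lambda\kappa)^2=2^{10}m\kappa^2\,t\,(N/t)^{1/m}\le\tfrac12N^{1/(2m)}\,t\le st.
$$
Theorem 3.2 yields $S\ge N^2/(32\Lambda\kappa)^2\ge N^2/(st)$, and the assertion follows. ∎

For $m=2$, the exponents are $\mathcal O(N^2)$ and stable evaluation takes at least $N^{5/4}$ operations up to logarithmic factors. Every algorithm of size $N^{1+o(1)}$ for this example has $\kappa\ge N^{1/16-o(1)}$. For large fixed $m$, the exponents remain polynomially bounded and the power of $N$ in the lower bound is arbitrarily close to $3/2$.

## 6. Summary

A conserved flow ties the size and the rounding error amplification of a linear algorithm to the norms of small submatrices. For exponents in $[1,R]$, $R\ge N$, fixed accuracy, and polylogarithmic amplification, this determines the worst case cost of evaluating $N$ terms at $N$ nodes in the unit disk as $\min\{R,N^2\}$, up to logarithmic factors. The range of exponents in [14] is essentially the largest that such algorithms can handle in nearly linear time. An explicit example shows that small amplification can cost a power of $N$ even when a nearly linear algorithm is available.

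Our constants are large, so the results are asymptotic. We do not claim that the powers of $\kappa$ and $\log N$ are optimal, and we prove no superlinear bound for algorithms with unrestricted amplification.

## Appendix A

The following variant of [14, Theorem 4.3] has an amplification that is easy to bound. It uses the Taylor form of the nonequispaced FFT [3] and a dyadic splitting of the exponents as in [14]. The construction is included for completeness and is not new in substance.

**Lemma A.1.** *Let $R\ge N\ge2$ be integers, $\varepsilon\in(0,\frac12]$, and $\xi_k\in[1,R]$. For any $N$ nodes in the unit disk, there is a linear algorithm with accuracy $\varepsilon$ for $\mathbf C$ such that $S=\mathcal O(R\log^2R\log^3\frac1\varepsilon)$ and $\kappa=\mathcal O(\log R)$.*

*Proof.* A node $z_j=0$ gives a zero row and can be ignored. Choose $D\in\mathbb N$ with $R<2^D\le2R$. Write $2^Dx_j=l_j+\beta_j$ and $\xi_k=n_k+\alpha_k$ with integers $0\le l_j,n_k<2^D$ and $\alpha_k,\beta_j\in[0,1)$. Then
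$$
C_{jk}=\mathrm e^{2\pi\mathrm il_jn_k/2^D}\cdot\mathrm e^{2\pi\mathrm i\beta_jn_k/2^D}\cdot\mathrm e^{2\pi\mathrm ix_j\alpha_k}\cdot\mathrm e^{-y_j\xi_k}.
$$
The second and third factors have the form $\mathrm e^{2\pi\mathrm i\sigma_j\tau_k}$ with $\sigma_j,\tau_k\in[0,1]$. The moduli of their Taylor terms sum to at most $\mathrm e^{2\pi}$, and keeping $q$ terms leaves an error of at most $\mathrm e^{4\pi}2^{-q}$. For $\xi_k\in[2^{\ell-1},2^\ell)$, $\ell=1,\dots,D$, the last factor equals
$$
\mathrm e^{-y_j\xi_k}=\sum_{r=0}^\infty\mathrm e^{-2^\ell y_j}\frac{(2^\ell y_j)^r}{r!}\left(1-2^{-\ell}\xi_k\right)^r.
$$
These terms are nonnegative with sum at most one, and keeping $q$ of them leaves an error of at most $2^{-q}$.

Set $q:=\lceil\log_2(7\mathrm e^{4\pi}/\varepsilon)\rceil$. The product of the three truncated series has error at most $(1+\varepsilon/7)^3-1\le\varepsilon$. It can be written as $\sum_{i=1}^Q\mathbf a_i(j)\mathbf b_i(k)$ with $Q=q^3D$ and $\sum_i|\mathbf a_i(j)\mathbf b_i(k)|\le\mathrm e^{4\pi}$.

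In accordance with (2.3), take one radix-2 FFT of length $2^D$ for each $i$. Join input $k$ to its $n_k$-th input with weight $\mathbf b_i(k)$, and join its $l_j$-th output to output $j$ with weight $\mathbf a_i(j)$. The total size is $Q(2N+D2^{D+1})$. For each $i$, exactly one path leads from input $k$ to output $j$. It has length $D+2$ and a weight of modulus $|\mathbf a_i(j)\mathbf b_i(k)|$. By (2.2), we obtain $\kappa\le\mathrm e^{4\pi}(D+2)$. ∎
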